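# When Token Masks Eliminate Visual Shortcuts: A Limit Law for Mask Curricula in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the scene reveals the instruction, a policy can fit its demonstrations without reading language. Masked pretraining is known to weaken this shortcut in a four-parameter model. We determine its effect in infinitely wide, smooth, fully connected networks of any depth, trained in the kernel regime by population gradient flow on squared loss. Tokens have finite alphabets, the instruction is one token, and the task-relevant visual tokens are uniform and independent of the other tokens. We work in a small-embedding limit in which instructions differ from one another far less than they differ from the mask.

For every target rule, every correlation between the instruction and the remaining scene, and every finite mask curriculum, the response to instructions obeys an explicit linear equation, uniformly in training time. Its rate is the conditional covariance of the instruction given the visible scene. Independent token masks therefore eliminate the shortcut in this limit, without counterfactual data, and unlimited fine-tuning does not restore it. If the scene determines the instruction, modality-level masks correct no joint vision–language component.

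The mask embedding is essential: with two instructions, a centred mask can leave the converged network language-blind. For shortcuts that reveal the action itself, we prove a similar transition for a generic class of rules and all near-minimum-norm fits in smooth function classes, including non-kernel classes.

## 1. Introduction

A vision–language–action policy should change its action when the instruction changes and the scene does not. Demonstrations often contain no such pair, because each scene is recorded with one task. Policies trained on them can ignore language [2] and fail on counterfactual instructions [3].

Lin et al. [1] address this with SCAP, which hides random visual and text tokens during pretraining and then trains on complete inputs. They observe that vision-only (VA), language-only (LA) and full-input training are all choices of a mask distribution. In a four-parameter diagnostic, they prove that masking can keep a joint pathway active and lower the weight of a visual shortcut.

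That diagnostic leaves three issues open. Its shortcut weight stays positive however long pretraining lasts. Its loss is identical under independent token masks and independent modality masks at the same rate, although the experiments of [1] favor token masks by about ten points. Finally, its predictor cannot learn to read language only when the shortcut is hidden. An expressive network can, and would then gain nothing on complete inputs. Which mask curricula make such a network follow instructions that it has never seen with the given scene?

We answer this for wide networks in the kernel regime, under the data and scale assumptions of Sec. 3.1. Decompose the target according to the set $T$ of visual tokens that interacts with the instruction. The unlearned part $e_T$ of each component satisfies
$$\dot e_T=-\lambda_T\,\mathbb E\big[\mathbf 1\{T\text{ and the instruction are visible}\}\operatorname{Cov}(\text{instruction}\mid\text{visible scene})\big]\,e_T .$$
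A mask teaches a component only when it shows the component's inputs and leaves the instruction uncertain given the scene.

The paper makes three contributions.

- **A limit law for mask curricula.** Theorem 1 proves this equation for arbitrary rules and any depth, with an error bound independent of all stage durations.
- **A classification of training routes in that limit.** When the scene determines the instruction, modality-level routes correct no joint component. Token masks correct all components. We characterize the mask laws that succeed and find the fastest position-blind law when the shortcuts are copies of the instruction (Corollaries 2–4).
- **The role of the mask embedding.** Centring the instruction embeddings at the mask can remove the whole benefit (Theorem 5). For action-revealing shortcuts and a generic class of rules, an offset reverses the usual preference for the simpler cue. This last result needs small embeddings, but neither a kernel nor a weak modality (Theorem 6).

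## 2. Related Work

**Shortcuts and unseen inputs.** Lian et al. [2] attribute language blindness to the vanishing conditional entropy of the instruction given the scene. Our law makes a related quantity, computed on masked scenes, a learning rate. Huang et al. [4] prove that modalities compete during joint training. LaBonte and Muthukumar [5] prove that SGD prefers a linear shortcut to an XOR signal. Both treat feature learning, which Theorem 1 does not, and both establish failures. Abbe et al. [6] and Pushkin et al. [7] show that random-feature models, in suitable limits, extend to unseen inputs with minimal degree. Theorem 6 shows how masking reverses that preference.

**Masking and augmentation.** Input masks have been analyzed as regularizers of linear and generalized linear models [8, 9], and as reconstruction objectives [10]. Shen et al. [11] show that augmentation can help a network learn rare features. ModDrop [12] hides whole modalities. De Haan et al. [13] train imitation policies on random input subsets and use interventions to choose a subset, whereas our results use no interventions. Kontras et al. [14] report that masked inputs alone recover little synergy in their experiments. The closest result is the diagnostic of [1]. We know of no earlier characterization of counterfactual predictions under general mask curricula in a deep model.

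**Tools.** We use the neural tangent kernel [15] and the Hoeffding decomposition [16]. The finite-difference expansion follows the theory of flat kernel limits [17, 18]. Subtracting the prediction made from the scene is Robinson's partialling out [19], also used in the R-learner [20]. Here ordinary gradient flow performs that step implicitly.

## 3. Instruction Following under Mask Curricula

### 3.1. Data, Network and Training

**Data.** There are $n$ positions, each with a finite alphabet $\Sigma_i$ of size $s_i\ge2$. Position $0$ holds the instruction $h$. The visual positions consist of a *core* $x=(x_i)_{i\in R}$ and a *context* $\omega=(\omega_j)_{j\in J}$, with $r=|J|$.

The core is uniform and independent of $(h,\omega)$. The law of $(h,\omega)$ is arbitrary, except that every instruction has positive probability. The target is $Y=f(x,h)$ for an arbitrary real function $f$, which may ignore some core tokens. Vector actions are handled coordinatewise. The data are *fully confounded* if $h=h(\omega)$ almost surely.

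**Embedding.** A mask $M$ is the set of visible positions, drawn independently of the data. Write $\omega_M$ for the visible context. In $\mathbb R^{\Sigma_i}$, let $u_i=\mathbf 1/\sqrt{s_i}$, and let $\xi_{i,c}=\mathbf 1_c-\mathbf 1/s_i$ be the centred one-hot vector of symbol $c$. The network input $v$ concatenates
$$v_i=\begin{cases}\mu_iu_i+\varepsilon_i\xi_{i,c}&\text{if position }i\text{ shows }c,\\ 0&\text{if it is hidden.}\end{cases}\tag{1}$$
Hidden tokens are thus zeroed, as in [1]. We call $\mu_i\ge0$ the *offset* and $\varepsilon_i>0$ the *spread*.

In Sec. 3, all offsets and all visual spreads equal $\mu$, and the instruction has spread $\varepsilon\le\mu$. The ratio $\mu/\varepsilon$ plays the role of the visual gain in [1]. Errors are measured by
$$\eta=\mu+\varepsilon/\mu^{r+1}.$$

**Network.** A positive semidefinite kernel $K$ is *admissible* if:

1. it is smooth;
2. $K(Ov,Ov')=K(v,v')$ for every orthogonal $O$;
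3. no nonzero linear combination of derivatives at $0$, including the value, vanishes on its whole reproducing kernel Hilbert space (RKHS).

The tangent kernel of a fully connected network with biases and any positive number of hidden layers is admissible for activations such as tanh, GELU and SiLU (Appendix A.3). Put
$$\gamma_j=\partial_{v_1}\cdots\partial_{v_j}\partial_{v'_1}\cdots\partial_{v'_j}K(0,0)>0,$$
where the derivatives are taken in $j$ distinct scalar coordinates.

**Training.** A *curriculum* is a finite list of mask laws, each used for an arbitrary duration. If $Q_t$ is the law in use at time $t$, the predictor follows
$$\dot F_t=-\mathbb E_{\text{data},\,M\sim Q_t}\big[K(\cdot,v)\,(F_t(v)-Y)\big],\qquad F_0=0.\tag{2}$$
We write $F_\infty$ for the limit when the last stage uses complete inputs and runs forever.

Constants $C,c>0$, and those implicit in $O(\cdot)$, may depend on the alphabets, the data law, the target, the model and the list of mask laws. They never depend on $\mu$, $\varepsilon$ or the durations.

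### 3.2. The Limit Law

Write the Hoeffding decomposition in the core variables as
$$f(x,h)=\sum_{T\subseteq R}f_T(x_T,h),$$
where $f_T$ has mean zero in each $x_i$ with $i\in T$. The term $f_\varnothing$ needs language alone. We call the terms with $T\ne\varnothing$ *joint components*. Define
$$U_T(Q)=\sum_{M\supseteq T\cup\{0\}}Q(M)\,\mathbb E\operatorname{Cov}(\mathbf 1_h\mid\omega_M),\qquad \lambda_T=\frac{\gamma_{|T|+1}\,\varepsilon^2\mu^{2|T|}}{\prod_{i\in T}s_i}.$$
The matrix $U_T$ acts on functions of $h$. Let $e_T(t)$, a function of $(x_T,h)$, solve
$$\dot e_T=-\lambda_TU_T(Q_t)\,e_T,\qquad e_T(0)=f_T.\tag{3}$$

**Theorem 1.** *In the setting of Sec. 3.1, let $K$ be admissible and $\mu$ sufficiently small. Put $g_t=f-\sum_Te_T(t)$. For every time $t\ge0$ and all $x,\omega,h,h'$, whether or not they occur together in training,*
$$\Big|F_t(x,h,\omega)-F_t(x,h',\omega)-\big(g_t(x,h)-g_t(x,h')\big)\Big|\le C\eta.\tag{4}$$

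The proof is in Appendix B, and its idea is as follows. Functions that ignore the instruction's content have comparatively small norm, so they absorb whatever the visible scene predicts. The instruction-dependent part is trained on the remainder, which produces the conditional covariance. By smoothness, this part is nearly the same for all masks that show its inputs. It therefore carries over to complete inputs, even if pretraining never presents one.

For fully confounded data, complete inputs give $U_T=0$, so the last stage leaves every $e_T$ unchanged. That stage also fits the training inputs exactly. Taking $h'=h(\omega)$ in (4) gives, for every context that occurs in training,
$$F_\infty(x,h,\omega)=f(x,h)-\sum_T\big[e_T(x_T,h)-e_T(x_T,h(\omega))\big]+O(\eta).\tag{5}$$
The network applies the learned part of the rule to the given instruction, and the unlearned part to the instruction suggested by the scene.

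### 3.3. Failure of Modality-Level Routes

A mask is *modality-level* if it shows all visual tokens or none. This covers VA, LA, full-input training and modality dropout, in any order or mixture.

**Corollary 2.** *In Theorem 1, suppose that the data are fully confounded and all masks are modality-level. Then $e_T(t)=f_T$ for all $t$ and all $T\neq\varnothing$. If also $f_\varnothing$ is constant, then for every training context and every instruction,*
$$F_\infty(x,h,\omega)=f(x,h(\omega))+O(\eta).$$

*Proof.* A mask that shows a nonempty $T$ shows the whole context, so $U_T=0$. A constant $f_\varnothing$ contributes nothing to the sum in (5). ∎

An LA stage can therefore teach $f_\varnothing$, but every joint component continues to follow the scene.

### 3.4. Eliminating Visual Shortcuts with Token Masks

The *ambiguity graph* of a law $Q$ has the instructions as vertices. Two instructions are joined if, for some $M\supseteq R\cup\{0\}$ with $Q(M)>0$, some value of $\omega_M$ occurs with both.

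**Corollary 3.** *Assume the setting of Theorem 1.*

*(a) Suppose that one stage retains each token independently with probability $q\in(0,1)$ and lasts for time $t_{\rm p}$. Whatever the other stages are,*
$$|F_\infty(x,h,\omega)-f(x,h)|\le C\big(\eta+\exp(-c\,\varepsilon^2\mu^{2|R|}t_{\rm p})\big)$$
*for all $x$, all $h$ and every training context $\omega$.*

*(b) Suppose that the data are fully confounded and pretraining uses a single law $Q$. As its duration grows, the sum in (5) tends to zero for every rule $f$ if and only if the ambiguity graph is connected.*

*Proof.* For a function $g$ of the instruction,
$$g^\top U_Tg=\sum_{M\supseteq T\cup\{0\}}Q(M)\,\mathbb E\operatorname{Var}(g(h)\mid\omega_M).$$
Hence $U_T\succeq U_R$, every $U_T$ annihilates constants, and $\ker U_R$ consists of the functions that are constant on each component of the graph.

If the graph is connected, the nonconstant part of $e_T$ decays at rate at least $c\lambda_T$. No other stage increases its norm. If the graph is disconnected, take $f=f_R$ to be a nonzero function of $x$, with mean zero in each variable, times the indicator of one component. Then $e_R=f$ forever and the sum in (5) does not vanish. This proves (b).

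For (a), the mask $R\cup\{0\}$ has positive probability, so the graph is complete. Apply (4) with an instruction $h'$ that occurs with $\omega$, for which $F_\infty(x,h',\omega)=f(x,h')$. ∎

No residual shortcut remains in the limit. The token-masking stage may also come after a shortcut has been learned, so in this model it serves as a repair.

### 3.5. Choosing the Mask Ratio

In the *copy model*, $h$ is uniform and each of the $r\ge1$ context tokens equals $h$. Let $p_T(Q)$ be the probability that $T\cup\{0\}$ is visible and all of $J$ is hidden.

**Corollary 4.** *Under the assumptions of Theorem 1, in the copy model, for every training context,*
$$F_\infty(x,h,\omega)=\sum_T\big[\rho_Tf_T(x_T,h)+(1-\rho_T)f_T(x_T,h(\omega))\big]+O(\eta),$$
$$\rho_T=1-\exp\Big(-\frac{\lambda_T}{s_0}\int p_T(Q_t)\,dt\Big).$$
*Fix $T$, put $k=|T|+1$, and fix the pretraining duration. Among curricula whose laws are invariant under permuting positions, $\rho_T$ is maximized by always hiding a uniformly random set of $\lfloor r(n+1)/(k+r)\rfloor$ tokens.*

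*Proof.* Here $U_T=p_T\,(I-\mathbf 1\mathbf 1^\top/s_0)/s_0$, so (3) and (5) give the formula. An invariant law is a mixture of the laws that hide $N$ uniformly chosen tokens. For these,
$$p_T(N)=\binom{n-k-r}{N-r}\Big/\binom nN .$$
For $r\le N<n-k$, we have $p_T(N+1)\ge p_T(N)$ exactly when $(N+1)(k+r)\le r(n+1)$. ∎

For a given component, fixed-count masking as implemented in [1] is thus optimal among position-blind curricula. The best ratio is close to $r/(k+r)$, and varying it over time gives no gain.

## 4. Varying the Assumptions

### 4.1. The Mask Embedding

Theorem 1 uses an instruction offset much larger than the instruction spread. Without the offset, masking the instruction can undo the benefit of masking the scene.

**Theorem 5.**

*(a) Take the copy model and an admissible kernel, with $\varepsilon\le\mu$ sufficiently small, but set the instruction's offset to zero. Train to convergence with independent masks at any retention $q\in(0,1)$. Then, for every $x$ and every training context,*
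$$\Big|\frac1{s_0}\sum_hF(x,h,\omega)-f(x,h(\omega))\Big|\le C\varepsilon/\mu^{n-1}.$$
*With two instructions, $F(x,h,\omega)=f(x,h(\omega))+O(\varepsilon/\mu^{n-1})$ for both values of $h$.*

*(b) Take any data as in Sec. 3.1 and any offsets and spreads. Let $K(v,v')=\psi(\langle v,v'\rangle)$, where $\psi$ is entire with positive Taylor coefficients. Never hide the instruction, retain visual tokens independently with probability $q\in(0,1)$, and train to convergence. Then $F(x,h,\omega)=f(x,h)$ for all $x,h,\omega$.*

*In both cases, later full-input training leaves $F$ unchanged.*

In (a), the mask is the centroid of the instructions, and the network is nearly affine between them. Its average response must then equal its response with the instruction hidden, which has been trained to follow the scene. Part (b) needs no small parameter. The proofs are in Appendix C.

### 4.2. Shortcuts That Reveal the Action

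We now give all tokens the same offset $\mu$ and spread $\varepsilon$, so that no modality is weaker. There are $k\ge2$ cue tokens $x$, uniformly distributed, one of which may be the instruction. The action is $f(x)$, in a finite set $\mathcal A$ with at least two elements. The target is $y(f(x))$ for some $y:\mathcal A\to\mathbb R$. One further token $z$ equals $f(x)$ throughout training, so $n=k+1$.

A function has *degree* at most $d$ if it is a sum of functions of at most $d$ tokens each. We call $f$ *rigid* if:

- **(R1)** every assignment of $k-1$ cues is compatible with every action;
- **(R2)** the only function of $(x,z)$ of degree at most $k-1$ that vanishes on $\{z=f(x)\}$ is zero.

A normed space $\mathcal F$ of functions on the unit ball is *regular* if $\|F\|_{C^{2n+1}}\le C\|F\|$ and its members realize every Taylor polynomial of order $2n$ at $0$. The RKHS of an admissible kernel is regular. So is the variation-norm space of two-layer tanh networks with hidden weights and biases in a fixed ball, in which the features are selected by the fit (Appendix A.3).

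A *$\kappa$-minimal fit* matches prescribed values and has norm at most $\kappa\ge1$ times the infimum among such functions. A *masked fit* matches the conditional mean of the target at every training input under every mask.

**Theorem 6.** *Let $f$ be rigid, $\mathcal F$ regular, and $\mu,\varepsilon$ sufficiently small.*

*(a) Every $\kappa$-minimal fit of the complete training inputs alone follows the shortcut:*
$$|F(x,z)-y(z)|\le C\kappa\,\varepsilon^{k-1}\quad\text{for all }x,z.$$

*(b) If $\varepsilon\le\mu$, every $\kappa$-minimal masked fit satisfies*
$$|F(x,z)-y(f(x))|\le C\kappa\,(\mu+\varepsilon/\mu)\quad\text{for all }x,z.$$

*(c) If $\mu\le\varepsilon$, every $\kappa$-minimal masked fit satisfies, for every $z$,*
$$\Big|\operatorname*{avg}_{x:\,f(x)\ne z}F(x,z)-y(z)\Big|\le C\kappa\,(\varepsilon+\mu/\varepsilon)^{k-1}.$$

The same data and masks thus select the rule when $\mu\gg\varepsilon$. When $\mu\ll\varepsilon$, they select the shortcut on average. Rigidity is a generic property.

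**Proposition 7.** *For $k=2$ and two actions, (R1) implies rigidity. This covers the product of two signs and the test of whether two colors match. For fixed $k$ and $\mathcal A$, a uniformly random rule on alphabets of size $s$ is rigid with probability tending to one as $s\to\infty$.*

In one example the transition can be located at all scales.

**Proposition 8.** *Let all symbols be signs, $y(f(x))=f(x)=\prod_ix_i$, and $K(v,v')=e^{\langle v,v'\rangle}$. Put*
$$a=e^{\mu^2}\cosh(\varepsilon^2/2)-1,\qquad b=e^{\mu^2}\sinh(\varepsilon^2/2).$$
*For all $\mu\ge0$ and $\varepsilon>0$, the minimum-norm fit equals $\rho f(x)+(1-\rho)z$ on complete inputs, where*
$$\rho_{\rm masked}=\frac{a^{k-1}}{a^{k-1}+b^{k-1}},\qquad \rho_{\rm unmasked}=\frac{b^{k-1}}{(1+a)^{k-1}+b^{k-1}}.$$

Hence $\rho_{\rm masked}>1/2$ exactly when $\mu^2>\varepsilon^2/2$, that is, when the embeddings of the two symbols have positive inner product. At $\mu=0$,
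$$a/b=\tanh(\varepsilon^2/4)<\tanh(\varepsilon^2/2)=b/(1+a),$$
so masking strictly increases reliance on the shortcut. Appendix D proves the three results of this subsection.

## 5. Conclusion

In the limit studied here, a mask curriculum teaches instruction following through the uncertainty that the visible scene leaves about the instruction. On fully confounded data, token masks create this uncertainty while keeping joint evidence, and modality masks cannot. The resulting correction is complete and survives unlimited fine-tuning. The analysis also suggests a design choice to test: either keep the instruction visible, or embed the mask far from the instructions relative to their spread.

These results concern population training with a fixed number of tokens, and the constants may grow quickly with that number. Theorem 1 assumes a fixed kernel, a one-token instruction, an independent uniform core and strongly separated scales. Theorem 6 allows non-kernel models but describes fits, not training trajectories. We prove nothing about finite transformers and report no experiments.

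---

**Organization.** Appendix A introduces coordinates for functions of masked inputs. Appendix B proves Theorem 1. Appendices C and D prove the results of Secs. 4.1 and 4.2.

## A. Functions of Masked Inputs

### A.1. Coordinates

A *table* is a real function on $\prod_i(\Sigma_i\cup\{\bot\})$, where $\bot$ means hidden. The embedding (1) is injective, and we identify this grid with its image.

Let $m_i$ indicate that token $i$ is visible, and put $\nu_i=\mu_i+\varepsilon_i^2$. Choose an orthonormal basis $b_{i,1},\dots,b_{i,s_i-1}$ of $u_i^\perp$. The following functions of one token form a basis, with the listed dual functionals.

| Index | Function | Dual functional |
|---|---|---|
| empty | $1$ | $F(\bot)$ |
| presence | $\nu_im_i$ | $(\operatorname{avg}_cF(c)-F(\bot))/\nu_i$ |
| content $j$ | $\varepsilon_im_ib_{i,j}(c)$ | $\sum_cb_{i,j}(c)F(c)/\varepsilon_i$ |

A multi-index $\alpha$ chooses one index per position, and $|\alpha|$ counts its nonempty indices. Tensor products give functions $\varphi_\alpha$ and functionals $L_\alpha$ with
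$$F=\sum_\alpha(L_\alpha F)\varphi_\alpha .$$
This is Möbius inversion over masks combined with a Hoeffding decomposition of the symbols. Let $\sigma_\alpha$ be the product of $\nu_i$ over presence indices and $\varepsilon_i$ over content indices. Then
$$|\varphi_\alpha|\le\sigma_\alpha,\qquad |L_\alpha F|\le C\max|F|/\sigma_\alpha.\tag{6}$$

Three facts follow from the form of the dual functionals.

- **(F1)** If a table ignores a position, including its visibility, only the empty index occurs there.
- **(F2)** If a table has degree at most $k-1$ under each fixed mask, no $\alpha$ with $k$ or more content indices occurs. Indeed, each content functional annihilates functions that ignore that symbol.
- **(F3)** If a table vanishes whenever some token is hidden, only indices with $|\alpha|=n$ occur.

### A.2. Norm Estimates

Given a regular class, the norm of a table is the infimum of the norms of its extensions. Put $\delta=\max_i(\mu_i+\varepsilon_i)$. We take $\delta$ small enough that all inputs lie in the unit ball and all $\nu_i,\varepsilon_i\le1$.

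**Lemma 9.** *For a regular class and sufficiently small $\delta$, every table has an extension, and*
$$c\max_\alpha|L_\alpha F|\le\|F\|\le C\max_\alpha|L_\alpha F|.$$

*Proof.* Consider one position and omit its subscript. Since $\sum_cb_j(c)=0$, the content functional equals
$$\sum_cb_j(c)\int_0^1\partial_{\xi_c}F(\mu u+t\varepsilon\xi_c)\,dt .$$
Put $\theta=\mu/\nu\in[0,1]$. Since $\operatorname{avg}_c\xi_c=0$, the presence functional equals
$$\theta\int_0^1\partial_uF(t\mu u)\,dt+(1-\theta)\operatorname*{avg}_c\int_0^1(1-t)\,\partial^2_{\xi_c}F(\mu u+t\varepsilon\xi_c)\,dt .$$
Take tensor products and move all evaluation points to $0$. This gives
$$L_\alpha F=\mathcal D_\alpha F(0)+O(\delta\|F\|_{C^{2n+1}}),\tag{7}$$
where $\mathcal D_\alpha$ is the product over positions of the operators
$$1,\qquad \theta\,\partial_u+\frac{1-\theta}{2s}\sum_j\partial_{b_j}^2,\qquad \partial_{b_j},$$
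for the empty, presence and content indices respectively. The lower bound follows.

For every choice of $(\theta_i)\in[0,1]^n$, the operators $\mathcal D_\alpha$ are linearly independent and have order at most $2n$. Fix a finite-dimensional subspace of $\mathcal F$ that realizes all Taylor polynomials of order $2n$. On this subspace, the map $F\mapsto(\mathcal D_\alpha F(0))_\alpha$ is onto. By compactness, it has a right inverse bounded uniformly in $(\theta_i)$. By (7), the same holds for $F\mapsto(L_\alpha F)_\alpha$ when $\delta$ is small. ∎

For an admissible kernel, the table norm is the RKHS norm of $K$ restricted to the grid. Let $\ell_\alpha$ be the table that represents $L_\alpha$ in this inner product. Then
$$K(\cdot,v)=\sum_\alpha\varphi_\alpha(v)\,\ell_\alpha.\tag{8}$$

**Lemma 10.** *With the scales of Sec. 3.1 and $\mu$ sufficiently small, $\|\ell_\alpha-\gamma_{|\alpha|}\varphi_\alpha\|\le C\mu$.*

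*Proof.* Here $1-\theta_i\le\mu$. So (7) holds, with error $O(\mu)$, when $\mathcal D_\alpha$ is replaced by a product $\partial^\alpha$ of $|\alpha|$ first derivatives in distinct directions of the orthonormal basis $\{u_i,b_{i,j}\}$. Therefore
$$L_\beta\ell_\alpha=\langle\ell_\alpha,\ell_\beta\rangle=\partial_v^\alpha\partial_{v'}^\beta K(0,0)+O(\mu).$$
If $\alpha\ne\beta$, some direction occurs in exactly one of them. Reflecting that direction preserves $K$ and changes the sign of the derivative, which is therefore zero. If $\alpha=\beta$, orthogonal invariance gives $\gamma_{|\alpha|}$. Now apply Lemma 9. ∎

### A.3. Admissible Networks

Let the activation $\varrho$ be smooth and not a polynomial, with all derivatives of polynomial growth. Let $\beta>0$ be the bias scale and $d$ the input dimension. The tangent kernel $\Theta_l$ is given by the following recursion [15], in which $Z_l$ is a centred Gaussian process with covariance $S_l$:
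$$\Theta_1=S_1=\langle v,v'\rangle/d+\beta^2,\qquad S_{l+1}=\mathbb E[\varrho(Z_l(v))\varrho(Z_l(v'))]+\beta^2,$$
$$\Theta_{l+1}=S_{l+1}+\Theta_l\,\mathbb E[\varrho'(Z_l(v))\varrho'(Z_l(v'))].$$

Orthogonal invariance passes from each layer to the next. So does smoothness: a Gaussian process with smooth covariance has a smooth version, whose derivatives have all moments locally uniformly, so one may differentiate under the expectation.

Since $\Theta_{l+1}-S_{l+1}$ is positive semidefinite, it suffices to prove the third condition for $S_{l+1}$, $l\ge1$. Suppose that $P(\partial)$, evaluated at $0$, annihilates its RKHS. Then $P(\partial)(\varrho\circ Z_l)(0)=0$ almost surely.

For $l=1$, write $Z_1(v)=\langle w,v\rangle+b$, and let $P_j$ be the homogeneous parts of $P$. Then
$$\sum_jP_j(w)\varrho^{(j)}(b)=0\quad\text{for all }w,b.$$
Each homogeneous term vanishes separately, and no $\varrho^{(j)}$ is identically zero. Thus $P=0$.

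For $l>1$, the induction hypothesis shows that the Taylor polynomial of $Z_l$, of any fixed order, is a Gaussian vector with full support. Near a point where $\varrho'\ne0$, composition with $\varrho$ is locally invertible on Taylor polynomials. So $P(\partial)$ vanishes on an open set of them, and again $P=0$.

The RKHS norm of a smooth kernel controls every $C^p$ norm on the unit ball. The third condition says that all Taylor polynomials are realized. Admissible kernels therefore give regular classes.

For the two-layer tanh class of Sec. 4.2, bounded hidden weights give the $C^{2n+1}$ bound. The argument for $l=1$ gives all Taylor polynomials, because no derivative of tanh vanishes on an interval.

## B. The Limit Law

Let $A_QF=\mathbb E[K(\cdot,v)F(v)]$, where $v$ is a training input masked according to $Q$. Since $\langle F',A_QF\rangle=\mathbb E[F'(v)F(v)]$, this operator is self-adjoint and positive semidefinite.

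If a table $B$ equals the conditional mean of the target at all masked training inputs, then (2) reads
$$\dot F=-A_{Q_t}(F-B).$$
A stage that runs forever converges to a table that agrees with $B$ at all inputs of positive probability in that stage. Started from zero, it converges to the minimum-norm such table.

The flow is linear in the target, so it suffices to prove Theorem 1 for $f=f_T$. Fix $T$ and write
$$\sigma=\varepsilon\mu^{|T|},\qquad N=\prod_{i\in T}s_i,\qquad \lambda=\lambda_T=\gamma_{|T|+1}\sigma^2/N,\qquad I_M=\mathbf 1\{T\cup\{0\}\subseteq M\}.$$

### B.1. Separating the Language-Blind Prediction

Let $e(x_T,h)$ have mean zero in each $x_i$, and let $|e|$ denote its Euclidean norm. Let $\bar e(x_T,\omega_M)$ be its average over the conditional law of $h$ given $\omega_M$. If $\omega_M$ has probability zero, use the uniform law. Define the tables
$$G_e=I_M\,(e-\bar e),\qquad S=\mathbf 1\{T\subseteq M\}\,\bar f_T .$$
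The conditional mean of $f_T$ is zero when a token of $T$ is hidden. Otherwise it is $f_T$ if the instruction is visible and $\bar f_T$ if it is not. We may therefore take
$$B=S+G_{f_T}.$$

The tables $S$ and $I_M\bar e$ depend only on the positions $T\cup\{0\}\cup J$, and they have no content index at position $0$. Every index that occurs in them has $\sigma_\alpha\ge\mu^{|T|+r+1}$. Since $\mu^{-(|T|+r+1)}\le\eta/\sigma$, Lemma 9 and (6) give
$$\|S\|\le C\eta/\sigma,\qquad \|I_M\bar e\|\le C(\eta/\sigma)\,|e|.\tag{9}$$

### B.2. The Action of One Mask Law

**Lemma 11.** *With $U=U_T(Q)$,*
$$\|A_QG_e-\lambda G_{Ue}\|\le C(\eta/\sigma)\,\lambda\,|U^{1/2}e|.$$

*Proof.* By (8),
$$A_QG_e=\sum_\alpha\mathbb E[\varphi_\alpha G_e]\,\ell_\alpha .$$
The table $G_e$ has mean zero in each $x_i$ with $i\in T$. It also has conditional mean zero given $(M,x,\omega_M)$. So $\mathbb E[\varphi_\alpha G_e]=0$ unless $\alpha$ has a content index at every position of $T\cup\{0\}$. Call such an $\alpha$ *principal* if all its other indices are empty.

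For principal $\alpha$, we have $\varphi_\alpha=\sigma I_Mb_\alpha(x_T,h)$. The $b_\alpha$ form an orthonormal basis of the functions that have uniform mean zero in each $x_i$ and in $h$. By the definition of $U$,
$$\mathbb E[\varphi_\alpha G_e]=\frac\sigma N\langle b_\alpha,Ue\rangle .$$
Since $U$ is symmetric and annihilates constants, $Ue$ lies in the span of the $b_\alpha$. Hence
$$\sum_{\alpha\text{ principal}}\mathbb E[\varphi_\alpha G_e]\,\gamma_{|T|+1}\varphi_\alpha=\lambda I_M\,Ue .$$
By Lemma 10, replacing $\gamma_{|T|+1}\varphi_\alpha$ by $\ell_\alpha$ changes this sum by at most $C\mu\sigma|Ue|$ in norm.

Every other contributing $\alpha$ has an additional nonempty index, so $|\varphi_\alpha|\le2\mu\sigma$. Also $\|\ell_\alpha\|\le C$ and $\mathbb E G_e^2=|U^{1/2}e|^2/N$. By Cauchy–Schwarz, these terms have total norm at most $C\mu\sigma|U^{1/2}e|$.

We have $|Ue|\le|U^{1/2}e|$ because $\|U\|\le1$, and $\mu\sigma\le C\eta\lambda/\sigma$. Thus $A_QG_e-\lambda I_MUe$ satisfies the stated bound. Finally,
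$$I_MUe-G_{Ue}=I_M\overline{Ue},$$
which is bounded by (9). ∎

### B.3. Control for All Times

Let $e=e_T(t)$ and $D_t=B-G_e-F_t$. Then $D_0=S$, and (3) gives
$$\dot D_t=-A_{Q_t}D_t-\big(A_{Q_t}G_e-\lambda G_{U_T(Q_t)e}\big).$$
The homogeneous equation does not increase the norm. By (9) and Lemma 11,
$$\|D_t\|\le C\frac\eta\sigma\Big(1+\int_0^t\lambda\,|U_T(Q_\tau)^{1/2}e(\tau)|\,d\tau\Big).$$

The norm $|e|$ never exceeds $|f_T|$. Within one stage, decompose $e$ into eigenspaces of the fixed matrix $U_T$. Its kernel contributes nothing to the integral. An eigenvalue $\zeta>0$ contributes at most
$$|f_T|\int_0^\infty\lambda\sqrt\zeta\,\exp(-\lambda\zeta\tau)\,d\tau=|f_T|/\sqrt\zeta .$$
These eigenvalues do not depend on $\mu$, $\varepsilon$ or the durations. Summing over the finitely many stages yields
$$\sup_t\|D_t\|\le C\eta/\sigma.\tag{10}$$

### B.4. Passing to Counterfactual Inputs

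Let $\mathcal V_T$ be the span of those $\varphi_\alpha$ whose content indices within $R$ lie exactly at $T$. Both $S$ and $G_e$ belong to $\mathcal V_T$.

Permuting the symbols of a core position $i$ is an orthogonal map of the embeddings and preserves the masked input law. It therefore commutes with every $A_Q$. The average of these permutations annihilates the $\varphi_\alpha$ with a content index at $i$ and fixes the others. The space $\mathcal V_T$ is a joint eigenspace of these averages, so every $A_Q$ preserves it. Hence $D_t\in\mathcal V_T$.

Changing $h$ to $h'$ in a complete input changes only the $\varphi_\alpha$ with a content index at position $0$. Within $\mathcal V_T$, each of these satisfies $|\varphi_\alpha|\le\sigma$. By Lemma 9 and (10),
$$|D_t(x,h,\omega)-D_t(x,h',\omega)|\le C\eta.$$
On complete inputs,
$$F_t=f_T-e+\bar e-D_t,$$
and $\bar e$ does not depend on $h$. This proves (4) for $f_T$. Summing over $T$ proves Theorem 1. ∎

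## C. The Mask Embedding

In both parts of Theorem 5, the converged predictor is the minimum-norm interpolant of the conditional means. Complete inputs have positive probability, so they are already fitted and further full-input training has zero gradient.

**Proof of Theorem 5(a).** Define a table $B$ by evaluating $f$ as follows, always averaging over hidden core tokens.

- If a context token is visible, use the first visible one as the instruction.
- Otherwise, use the instruction if it is visible.
- If neither is visible, average over all instructions.

This table equals the conditional mean at every masked training input. For each configuration of the other tokens, its average over $h$ equals its value with the instruction hidden. So it has no presence index at position $0$.

Every remaining index has $\sigma_\alpha\ge\varepsilon\mu^{n-1}$. By (6) and Lemma 9,
$$\|F\|\le\|B\|\le C/(\varepsilon\mu^{n-1}).$$

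The difference $\operatorname{avg}_hF(x,h,\omega)-F(x,\bot,\omega)$ involves only indices with presence at position $0$. For these, $|\varphi_\alpha|\le\nu_0=\varepsilon^2$. The difference is therefore at most
$$C\varepsilon^2\|F\|\le C\varepsilon/\mu^{n-1}.$$
The input $(x,\bot,\omega)$ is a masked training input with conditional mean $f(x,h(\omega))$, which proves the first claim. With two instructions, one of the two averaged values equals $f(x,h(\omega))$ exactly, which proves the second. ∎

**Proof of Theorem 5(b).** The RKHS contains all polynomials, so an interpolant exists. The monomials form an orthogonal basis of the RKHS. Setting the context coordinates to zero deletes some monomials, so it is an orthogonal projection $\Pi$.

With the instruction visible, the conditional mean of the target does not depend on the context. Hiding the context maps each input of positive probability to another such input with the same conditional mean. Thus $\Pi F$ is also an interpolant, and $\|\Pi F\|\le\|F\|$. The minimum-norm interpolant is unique, so $F=\Pi F$. Consequently
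$$F(x,h,\omega)=F(x,h,\bot)=f(x,h).\qquad∎$$

## D. Shortcuts That Reveal the Action

### D.1. Proof of Theorem 6

By (R2), restriction to $\{z=f(x)\}$ is injective on the finite-dimensional space of functions of degree at most $k-1$. This gives the following principle.

**(P)** Let $D$ be a table that vanishes on complete training inputs. Suppose that its terms with at least $k$ content indices sum to at most $\tau$ in absolute value on every complete input. Then $|D|\le C\tau$ on all complete inputs.

Indeed, on complete inputs the remaining terms have degree at most $k-1$. Their sum is bounded by $\tau$ on $\{z=f(x)\}$, and hence by $C\tau$ everywhere.

By (R1), every grid point with at least one hidden token is a masked training input. So by (F3), the difference of two tables that match all conditional means contains only indices with $|\alpha|=k+1$. Write $\nu=\mu+\varepsilon^2$.

**Part (a).** Let $B$ equal $y(z)$ when $z$ is visible, and the uniform average of $y$ otherwise. It fits the complete training inputs, and its coefficients are $O(1/\varepsilon)$. By Lemma 9, the coefficients of $F-B$ are $O(\kappa/\varepsilon)$. Apply (P) with $\tau=C\kappa\varepsilon^{k-1}$.

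**Part (b).** Define $B$ as follows.

- If all cues are visible, $B=y(f(x))$.
- Otherwise, if $z$ is visible, $B=y(z)$.
- In the remaining case, $B$ is the conditional mean given the visible cues.

This table matches all conditional means. Subtract from it the top Hoeffding component of $y\circ f$, multiplied by the indicator that all cues are visible. The subtracted table has coefficients $O(\varepsilon^{-k})$.

The remainder has degree at most $k-1$ under every mask. By (F2) and $\varepsilon\le\mu\le\nu$, its indices have $\sigma_\alpha\ge\varepsilon^{k-1}\mu^2$. By Lemma 9, the coefficients of $D=F-B$ are therefore at most
$$C\kappa\big(\varepsilon^{-k}+\varepsilon^{1-k}\mu^{-2}\big).$$

Only indices with $|\alpha|=k+1$ occur in $D$. Those with at least $k$ content indices have $\sigma_\alpha\le2\varepsilon^k\mu$. Apply (P) with $\tau=C\kappa(\mu+\varepsilon/\mu)$.

**Part (c).** Let $B$ equal $y(z)$ when $z$ is visible, and the conditional mean given the visible cues otherwise. This table also matches all conditional means. Since the cues are uniform, it has no presence index at a cue position. Its indices thus have $\sigma_\alpha\ge\varepsilon^k\nu$, and the coefficients of $D=F-B$ are at most $C\kappa\varepsilon^{-k}\nu^{-1}$.

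Averaging $D(x,z)$ over $x$ retains only the indices with presence at all $k$ cues and a nonempty index at $z$. Since $\nu\le2\varepsilon$, these have $\sigma_\alpha\le2\varepsilon\nu^k$. Therefore
$$\big|\operatorname{avg}_xD(x,z)\big|\le C\kappa(\nu/\varepsilon)^{k-1}.$$
The table $D$ vanishes when $f(x)=z$. Restricting the average to $f(x)\ne z$ thus changes only the constant. Finally, $\nu/\varepsilon=\varepsilon+\mu/\varepsilon$. ∎

### D.2. Proof of Proposition 7

Let $k=2$ with two actions, and suppose that
$$\Phi=\Phi_1(x_1)+\Phi_2(x_2)+\Phi_3(z)$$
vanishes on $\{z=f(x)\}$. If $\Phi_3$ is not constant, then $\Phi_1+\Phi_2=-\Phi_3\circ f$ takes two values and, by (R1), depends on both tokens. But a sum of nonconstant functions of separate variables takes at least three values. So $\Phi_3$ is constant, and $\Phi=0$.

For random rules, identify each alphabet with $\mathbb Z_s$, and fix $x$ and an action $z$. Consider the $s-1$ boxes
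$$\prod_i\{x_i,x_i+t\},\qquad t\ne0.$$
Apart from $x$, their corners are disjoint. Independently for each box, all $2^k-1$ other corners have action $z$ with probability $|\mathcal A|^{1-2^k}$. Such a box therefore exists for every pair $(x,z)$, except with probability at most
$$s^k|\mathcal A|\big(1-|\mathcal A|^{1-2^k}\big)^{s-1}\longrightarrow0 .$$

Suppose that these boxes exist. The corners adjacent to $x$ give (R1). If $\Phi$ has degree at most $k-1$, the alternating sum of $\Phi(\cdot,z)$ over a box is zero. If $\Phi$ also vanishes on $\{z=f(x)\}$, only the corner $x$ remains in that sum, so $\Phi(x,z)=0$. This is (R2). ∎

### D.3. Proof of Proposition 8

Let $c_i$ denote the sign at position $i$, including $z$. On the grid,
$$K=\prod_i\big(1+m_im_i'(a+b\,c_ic_i')\big).$$
For $W\subseteq S$, the tables $\prod_{i\in S}m_i\prod_{i\in W}c_i$ are therefore orthogonal, with squared norms $a^{-|S\setminus W|}b^{-|W|}$.

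The inputs with a hidden token determine all coefficients with $|S|\le k$. They give the table
$$m_zz+f(x)\prod_{\text{cues}}m_i ,$$
which equals $2f(x)$ on complete training inputs. The terms with $|S|=k+1$ must therefore sum to $-f(x)$ there.

On $\{z=f(x)\}$, two distinct characters agree exactly when their sets $W$ are complementary. Otherwise they are orthogonal. The minimum-norm correction thus uses only $f(x)$ and $z$, with coefficients that sum to $-1$ and are proportional to $ab^k$ and $a^kb$. The total coefficient of $f(x)$ is
$$1-\frac{ab^k}{ab^k+a^kb}=\frac{a^{k-1}}{a^{k-1}+b^{k-1}}.$$

Without masks, the kernel on complete inputs is $\prod_i(1+a+b\,c_ic_i')$. The coefficients of $f(x)$ and $z$ now sum to $1$ and are proportional to $(1+a)b^k$ and $(1+a)^kb$. This gives $\rho_{\rm unmasked}$. ∎
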